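\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PD}{\mathfrak{K}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\done}{~\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}

\title{A short consistency proof for two-stage estimation of quasi-periodic Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the consistency theorem of Nigam, Srivastava, Marzbanrad and Burke for quasi-periodic Gaussian processes, and corrects one of its assertions. Every estimate of the between-period correlation computed by their algorithm is a weighted least squares ratio, and one inequality bounds the error of this ratio for all weights at once. The proof therefore needs no fourth moments, no uniform convergence of the likelihood and no global minimizer. The assertion that the spectrally truncated kernel estimate is always consistent is false as printed. We find the exact limit of this estimate and a necessary and sufficient condition for its consistency. We also show that no such condition is needed when the projection problem posed in the second stage is solved exactly.
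\end{abstract}

\section{Introduction}
Many signals repeat a pattern that changes gradually from one period to the next. Li, Zhang, Xiao and Wu \cite{li} modeled such signals by a Quasi-Periodic Gaussian Process (QPGP) built on MacKay's kernel. Nigam, Srivastava, Marzbanrad and Burke \cite{source} extended the model to general periodic kernels and proposed a two-stage estimation algorithm. Their main theoretical result, \cite[Theorem~2]{source}, concerns the consistency of this algorithm. It has since been invoked in iterative learning control \cite{ilc}.

The only proof of this theorem known to us is the original one. It computes the variances of three Gaussian quadratic forms, passes to uniform convergence of the likelihood, and deduces that the minimizers converge. A further argument handles the final estimate of the correlation. Along the way, it treats the parameter set as compact, the output of the iteration as a global minimizer, and the initial block as stationary. It also takes a certain trigonometric polynomial to be non-negative. This last property can fail, and one conclusion of the theorem then fails with it.

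Several general results are close to this problem. Sample moments of stable autoregressions are treated in \cite{mannwald,anderson}. Generalized least squares for restricted vector autoregressions, given a consistent covariance estimate, is covered in \cite[Section~5.2]{lutkepohl}. Alternation between regression and covariance estimates is studied in \cite{oberhofer,phillips}, and in \cite{jiang}, which assumes independent subjects, consistency for fixed weights, and a bound on the derivative of the estimate with respect to the weights. Bounding an estimate over a whole class of weight matrices is also an old idea; see, for example, \cite{leamer}. Because the coefficient in a QPGP is a scalar, such a bound is available here in an elementary form, and it removes the need to identify the limit of the iteration.

In this article, we recall the model in Section~\ref{s2}. Section~\ref{s3} describes the algorithm and states the theorem. Section~\ref{s4} gives counterexamples to the uncorrected statement, and Section~\ref{s5} concludes. Appendix~\ref{partial} covers an incomplete last period. All proofs are in Appendix~\ref{proofs}. The only limit theorems they quote are the law of large numbers for i.i.d.\ variables and the continuous mapping theorem.

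The contributions are as follows:
\begin{itemize}
\item A direct proof of \cite[Theorem~2]{source} in every case where it is true, for the iterate that the algorithm actually returns and for any initial block.
\item The exact limit of the spectrally truncated kernel estimate, which shows that this estimate is inconsistent in the remaining cases.
\item Consistency for all nonsingular periodic kernels when the second stage uses the exact projection, which has a closed form.
\end{itemize}

\section{Quasi-Periodic Gaussian Processes}\label{s2}
Fix a period $p$. Let $\PD$ be the set of symmetric positive definite $p\times p$ matrices. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $|M|$ for the determinant of $M$, and $\lmin(M)$ for its smallest eigenvalue.

\begin{definition}[QPGP, \cite{source}]
Let $\omega_0\in(-1,1)$, let $\kappa_0$ be a covariance kernel on $\mathbb{Z}$ with period $p$, and put $\K_0\triangleq(\kappa_0(r-s))_{1\le r,s\le p}$. A zero-mean Gaussian process $\{Y_t\}_{t\ge1}$ is a QPGP with parameters $\omega_0$ and $\kappa_0$ if its blocks $\Y_i\triangleq[Y_{(i-1)p+1},\dots,Y_{ip}]^\top$ satisfy
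\begin{equation}\label{rec}
\Y_{i+1}=\omega_0\Y_i+\Z_{i+1},\qquad i\ge1,
\end{equation}
where $\Z_2,\Z_3,\dots$ are i.i.d.\ $\mathcal{N}(0,\K_0)$ and independent of $\Y_1$.
\end{definition}

The covariance of $\Y_1$ is arbitrary. We take $\K_0\in\PD$ throughout. This is implicit in \cite[Theorem~2]{source}, which evaluates a function of $\K^{-1}$ at $\K=\K_0$.

\section{Estimation strategy}\label{s3}
Suppose that $n=kp$ values are observed, and put $N\triangleq k-1$. All sums over $i$ run from $1$ to $N$. For $\omega\in\mathbb{R}$ and $W\in\PD$, define
\[
S(\omega)\triangleq\frac1N\sum_i(\Y_{i+1}-\omega\Y_i)(\Y_{i+1}-\omega\Y_i)^\top,
\qquad
g(W)\triangleq\frac{\sum_i\Y_i^\top W\Y_{i+1}}{\sum_i\Y_i^\top W\Y_i}.
\]
The reduced likelihood function of \cite{source} is
\begin{equation}\label{lik}
\tilde\ell_n(\omega,\K)\triangleq\log|\K|+\tr\big(\K^{-1}S(\omega)\big),\qquad \K\in\PD.
\end{equation}
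As in the proof in \cite{source}, we omit an additive term that is free of the parameters, and we take the candidate covariance matrices to be positive definite. We do not need a bound on their entries.

\subsection{The two-stage algorithm}
In this notation, \cite[Algorithm~1]{source} reads as follows.

\medskip\noindent\textbf{Stage I.} Starting from $\tilde\K_{(0)}=I_p$, compute
\begin{equation}\label{iter}
\tilde\omega_{(m)}=g\big(\tilde\K_{(m-1)}^{-1}\big),\qquad
\tilde\K_{(m)}=S(\tilde\omega_{(m)}),\qquad m=1,2,\dots.
\end{equation}
Stop when all first partial derivatives of $\tilde\ell_n$ at the current pair are smaller in absolute value than a threshold $\delta>0$. Call this pair $(\tilde\omega_n,\tilde\K_n)$.

\medskip\noindent\textbf{Stage II.} For a symmetric matrix $M$ and an even function $h$, put
\begin{gather*}
\kappa_M(t)\triangleq\frac1{p-|t|}\sum_{j=1}^{p-|t|}M(j,j+|t|),\qquad
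f_M(\lambda)\triangleq\frac1{2\pi}\sum_{|t|<p}\kappa_M(t)e^{-\ii t\lambda},\\
T(h)\triangleq\Big(\int_{-\pi}^{\pi}e^{\ii(r-s)\lambda}h(\lambda)\,d\lambda\Big)_{1\le r,s\le p},\qquad
h^{\pm}\triangleq\max(\pm h,0).
\end{gather*}
Let $\Phi(M)\triangleq T(f_M^+)$; this is the spectral truncation of \cite{hall}. The output is
\begin{equation}\label{out}
\hat\K=\Phi(\tilde\K_n),\qquad \hat\omega=g(\hat\K^{-1}).
\end{equation}

The stated aim of Stage II, in \cite[(19)]{source}, is to find the matrix of a periodic covariance kernel that is closest to $\tilde\K_n$ in Frobenius norm. In general, $\Phi(\tilde\K_n)$ is not this matrix. We therefore also consider
\begin{equation}\label{Pi}
\Pi(M)\triangleq\frac1p\sum_{j=0}^{p-1}R^jM(R^j)^\top,
\end{equation}
where $R$ is the cyclic shift matrix. This is T.~Chan's optimal circulant approximation \cite{chan}, which is known to preserve positive definiteness \cite{tyrt}.

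\subsection{Consistency}
Theorem~\ref{main} is the corrected form of \cite[Theorem~2]{source}. Write
\[
f_0(\lambda)\triangleq f_{\K_0}(\lambda)=\frac1{2\pi}\sum_{|t|<p}\kappa_0(t)e^{-\ii t\lambda}.
\]

\begin{theorem}\label{main}
For a QPGP with parameters $\omega_0$ and $\kappa_0$, the following hold as $n\to\infty$.
\begin{enumerate}
\item The function $\tilde\ell_n$ converges continuously in probability to
\[
\tilde\ell(\omega,\K)\triangleq\log|\K|+\tr(\K^{-1}\K_0)\Big(1+\frac{(\omega-\omega_0)^2}{1-\omega_0^2}\Big).
\]
That is, $\tilde\ell_n(\omega_n,\K_n)\toP\tilde\ell(\omega,\K)$ whenever $(\omega_n,\K_n)\to(\omega,\K)$ in $\mathbb{R}\times\PD$.
\item The function $\tilde\ell$ is infinitely differentiable on $\mathbb{R}\times\PD$, and $(\omega_0,\K_0)$ is its unique minimizer.
\item With probability tending to one, the algorithm is well defined and terminates. Its output satisfies
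\[
\hat\omega\toP\omega_0,\qquad \hat\K\toP\K_0+T(f_0^-).
\]
In particular, $\hat\K\toP\K_0$ if and only if $f_0\ge0$.
\item The exact solution of the projection problem of Stage II is $\Pi(\tilde\K_n)$. If $\Pi$ replaces $\Phi$ in \eqref{out}, then $\hat\omega\toP\omega_0$ and $\hat\K\toP\K_0$, with no condition on $f_0$.
\end{enumerate}
\end{theorem}

Parts (1) and (2) and the consistency of $\hat\omega$ are as claimed in \cite{source}. That paper also claims $\hat\K\toP\K_0$ without a condition, and its proof asserts $f_0\ge0$ without justification. Section~\ref{s4} shows that this claim cannot be proved as it stands.

The idea of the proof is as follows. Define
\begin{gather*}
A\triangleq\frac1N\sum_i\Y_i\Y_i^\top,\qquad
C\triangleq\frac1N\sum_i\Z_{i+1}\Z_{i+1}^\top,\\
B\triangleq\frac1{2N}\sum_i\big(\Y_i\Z_{i+1}^\top+\Z_{i+1}\Y_i^\top\big).
\end{gather*}
Since $\Y_{i+1}-\omega\Y_i=\Z_{i+1}-(\omega-\omega_0)\Y_i$, we have
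\begin{align}
S(\omega)&=C-2(\omega-\omega_0)B+(\omega-\omega_0)^2A,\label{Sid}\\
g(W)&=\omega_0+\frac{\tr(WB)}{\tr(WA)}.\label{gid}
\end{align}
The last ratio is at most $\|B\|/\lmin(A)$ in absolute value. This bound tends to zero and does not involve $W$. It therefore controls every iterate of Stage I, and it controls $\hat\omega$ even when $\hat\K$ is inconsistent.

\section{Case Studies}\label{s4}
A periodic kernel that is cut off at lag $p$ need not remain positive semidefinite. One correlation larger than $1/2$ already destroys this property.

\begin{proposition}\label{fail}
If $|\kappa_0(t)|>\kappa_0(0)/2$ for some $0<t<p$, then $f_0$ takes a negative value. Hence the estimate $\hat\K$ in \eqref{out} is inconsistent.
\end{proposition}

We illustrate this with MacKay's kernel $\kappa_0(t)=\exp(-\theta^2\sin^2(\pi t/p))$, where $\theta>0$. With $z=e^{2\pi\ii t/p}$, it equals $e^{-\theta^2/2}\exp(\theta^2(z+z^{-1})/4)$, a Laurent series in $z$ with all coefficients positive. Each eigenvalue of the circulant matrix $\K_0$ is $p$ times the sum of these coefficients over a residue class modulo $p$. Thus $\K_0\in\PD$.

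\subsection{Period two}
Take $p=2$ and $\theta^2=\frac12\log2$. Then $f_0(\lambda)=(1+\sqrt2\cos\lambda)/(2\pi)$, which is negative for $3\pi/4<|\lambda|\le\pi$. The true variance is $\kappa_0(0)=1$, whereas Theorem~\ref{main} gives
\[
\hat\K(1,1)\toP1-\frac1\pi\int_{3\pi/4}^{\pi}(1+\sqrt2\cos\lambda)\,d\lambda=\frac34+\frac1\pi\approx1.068.
\]

\subsection{Period ten}
The simulations in \cite{source} use $p=10$ and $\theta=1$. Here $\kappa_0(1)\ge1-\pi^2/100>0.9$, so Proposition~\ref{fail} applies. This conclusion concerns Algorithm~1 of \cite{source} as printed. We make no claim about the software or the numerical results of that paper. In particular, its parametric version of Stage II is consistent (see the remark after the proof of Theorem~\ref{main}).

\section{Conclusion}\label{s5}
Consistency of the two-stage algorithm rests on the limits of three sample moments and on an error bound that is independent of the weight matrix. The argument uses Gaussianity only through the existence of second moments. The correlation estimate is always consistent. The kernel estimate is consistent exactly when $f_0\ge0$, and replacing spectral truncation by the average \eqref{Pi} removes this restriction.

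\appendix
\section{Appendix: An incomplete last block}\label{partial}
Algorithm~1 of \cite{source} takes $n=kp$, but \cite[Appendix~A]{source} also gives a version for $n=kp+l$ with $0<l<p$. Let $u$ and $v$ consist of the first $l$ coordinates of $\Y_k$ and $\Y_{k+1}$, and put $e\triangleq v-\omega u$. Partition matrices into blocks, with the $(1,1)$ block of order $l$. The term
\begin{equation}\label{extra}
\big(\log|\K_{11}|+e^\top\K_{11}^{-1}e\big)/N
\end{equation}
is added to $\tilde\ell_n$. In the update of $\omega$, the terms $u^\top\K_{11}^{-1}v$ and $u^\top\K_{11}^{-1}u$ are added to the numerator and denominator of $g(\K^{-1})$, respectively. The block updates of $\K$ amount to replacing $S=S(\omega)$ by
\begin{equation}\label{Sstar}
S^*(\omega)\triangleq S+\frac1kH(ee^\top-S_{11})H^\top,\qquad
H\triangleq\begin{bmatrix}I_l\\ S_{21}S_{11}^{-1}\end{bmatrix}.
\end{equation}
Stage II is unchanged.

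\begin{proposition}\label{partialprop}
Theorem~\ref{main} holds for this version as well.
\end{proposition}

\section{Supplementary Material: Proofs}\label{proofs}
The proof of the theorem uses Lemmas~\ref{moments} and~\ref{weights}, which are stated and proved directly after it.

\medskip\noindent\textit{Proof of Theorem~\ref{main}, part (1).} By \eqref{Sid} and Lemma~\ref{moments},
\[
S(\omega_n)\toP\Big(1+\frac{(\omega-\omega_0)^2}{1-\omega_0^2}\Big)\K_0.
\]
Substitute this in \eqref{lik}, and use the continuity of $\log|\K|$ and $\K^{-1}$ on $\PD$.

\medskip\noindent\textit{Part (2).} Smoothness is clear from the formula. For the minimum, we use the standard eigenvalue argument, as does \cite{source}. If $\K,M\in\PD$, the eigenvalues $x_j$ of $\K^{-1/2}M\K^{-1/2}$ are positive, and
\begin{equation}\label{logdet}
\log|\K|+\tr(\K^{-1}M)=\log|M|+\sum_{j=1}^p(x_j-\log x_j)\ge\log|M|+p,
\end{equation}
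with equality exactly when $\K=M$. Hence $\tilde\ell(\omega,\K)\ge\tilde\ell(\omega_0,\K)\ge\tilde\ell(\omega_0,\K_0)$. The first inequality is strict unless $\omega=\omega_0$, and the second is strict unless $\K=\K_0$.

\medskip\noindent\textit{Part (3), Stage I.} Put
\[
\varepsilon_n\triangleq\frac{\|B\|}{\lmin(A)},\qquad
\eta_n\triangleq\sup_{|\omega-\omega_0|\le\varepsilon_n}\|S(\omega)-\K_0\|,
\]
with both equal to $\infty$ if $A$ is singular. By Lemma~\ref{moments} and \eqref{Sid},
\[
\varepsilon_n\toP0,\qquad
\eta_n\le\|C-\K_0\|+2\varepsilon_n\|B\|+\varepsilon_n^2\|A\|\toP0.
\]
We may therefore work on the event $\eta_n<\lmin(\K_0)$, whose probability tends to one. On this event, every symmetric matrix within $\eta_n$ of $\K_0$ belongs to $\PD$. If $\tilde\K_{(m-1)}\in\PD$, then Lemma~\ref{weights} and the definition of $\eta_n$ give
\begin{equation}\label{trap}
|\tilde\omega_{(m)}-\omega_0|\le\varepsilon_n,\qquad \|\tilde\K_{(m)}-\K_0\|\le\eta_n,
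\end{equation}
so $\tilde\K_{(m)}\in\PD$. By induction, all iterates with $m\ge1$ are defined and satisfy \eqref{trap}. Thus $\tilde\K_n\toP\K_0$, whichever iterate is returned.

To see that an iterate is returned, fix the data. By \eqref{logdet}, $\tilde\K_{(m)}$ minimizes $\tilde\ell_n(\tilde\omega_{(m)},\cdot)$, so the derivative in $\K$ vanishes at each iterate. Let $d_m$ be the derivative in $\omega$ there. By \eqref{Sid} and \eqref{gid}, $\tilde\ell_n(\cdot,\tilde\K_{(m)})$ is a quadratic with leading coefficient $a_m=\tr(\tilde\K_{(m)}^{-1}A)>0$ and minimizer $\tilde\omega_{(m+1)}$. The next iteration therefore lowers $\tilde\ell_n$ by at least $d_m^2/(4a_m)$. Since \eqref{trap} confines the iterates to a compact subset of $\mathbb{R}\times\PD$, both $\tilde\ell_n$ and $a_m$ stay bounded. Hence $d_m\to0$, and Stage I stops.

\medskip\noindent\textit{Part (3), Stage II.} The map $\Phi$ is continuous, because $f_M$ is linear in $M$ and $|x^+-y^+|\le|x-y|$. It also maps $\PD$ into $\PD$. Indeed, for $M\in\PD$ we have $\int_{-\pi}^\pi f_M=\tr(M)/p>0$, so $f_M^+$ is positive on an interval. A nonzero polynomial has finitely many zeros, so
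\[
x^\top\Phi(M)x=\int_{-\pi}^\pi\Big|\sum_{r=1}^px_re^{\ii r\lambda}\Big|^2f_M^+(\lambda)\,d\lambda>0\qquad\text{for }x\ne0.
\]
Thus $\hat\K\in\PD$, and Lemma~\ref{weights} gives $|\hat\omega-\omega_0|\le\varepsilon_n\toP0$. By continuity,
\[
\hat\K\toP\Phi(\K_0)=T(f_0)+T(f_0^-)=\K_0+T(f_0^-).
\]
The diagonal entries of $T(f_0^-)$ equal $\int_{-\pi}^\pi f_0^-$, and $f_0$ is continuous. Hence $T(f_0^-)=0$ if and only if $f_0\ge0$.

\medskip\noindent\textit{Part (4).} The matrices of periodic covariance kernels are exactly the symmetric positive semidefinite circulant matrices. (To get a kernel from such a matrix, repeat periodically a Gaussian vector with that covariance.) The map $\Pi$ replaces each entry by the mean of its cyclic diagonal, so it is the orthogonal projection onto the circulant matrices. By \eqref{Pi}, it maps $\PD$ into $\PD$. Hence $\Pi(\tilde\K_n)$ solves the projection problem. Since $\Pi$ is continuous and fixes $\K_0$, we have $\Pi(\tilde\K_n)\toP\K_0$. Lemma~\ref{weights} again gives $|\hat\omega-\omega_0|\le\varepsilon_n$.\done

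\medskip\noindent\textit{Remark.} The parametric version \cite[(24)]{source} takes $\hat\K$ to be a nearest point to $\tilde\K_n$ in a given family. If this family lies in $\PD$ and contains $\K_0$, then $\|\hat\K-\K_0\|\le2\|\tilde\K_n-\K_0\|\le2\eta_n$ and $|\hat\omega-\omega_0|\le\varepsilon_n$. Both estimates are then consistent.

\medskip
The first lemma is classical, as is the device of solving the recursion for $A$; see \cite{mannwald} and \cite[Chapter~5]{anderson}.

\begin{lemma}\label{moments}
As $n\to\infty$, we have $C\toP\K_0$, $B\toP0$ and $A\toP\K_0/(1-\omega_0^2)$.
\end{lemma}
\noindent\textit{Proof of Lemma~\ref{moments}.} The first limit is the law of large numbers. By \eqref{rec},
\[
E\|\Y_{i+1}\|^2=\omega_0^2E\|\Y_i\|^2+\tr\K_0,
\]
so $L\triangleq\sup_iE\|\Y_i\|^2$ is finite. The matrices $\Y_i\Z_{i+1}^\top$ are orthogonal in $L^2$, because $\Z_{i+1}$ has mean zero and is independent of $(\Y_1,\Z_2,\dots,\Z_i)$. Symmetrization does not increase the norm, so $E\|B\|^2\le L\tr(\K_0)/N\to0$. Finally, $S(0)=A+(\Y_k\Y_k^\top-\Y_1\Y_1^\top)/N$, so \eqref{Sid} at $\omega=0$ reads
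\[
(1-\omega_0^2)A=C+2\omega_0B+(\Y_1\Y_1^\top-\Y_k\Y_k^\top)/N.
\]
The last term has expected norm at most $2L/N$, which gives the third limit.\done

\begin{lemma}\label{weights}
If $A\in\PD$, then $|g(W)-\omega_0|\le\|B\|/\lmin(A)$ for every $W\in\PD$.
\end{lemma}
\noindent\textit{Proof of Lemma~\ref{weights}.} Write $W=\sum_jw_jw_j^\top$, where the $w_j$ are the columns of $W^{1/2}$. Summing the inequalities $|w_j^\top Bw_j|\le\|B\|\|w_j\|^2$ and $w_j^\top Aw_j\ge\lmin(A)\|w_j\|^2$ gives
\begin{equation}\label{traces}
|\tr(WB)|\le\|B\|\tr W,\qquad \tr(WA)\ge\lmin(A)\tr W.
\end{equation}
Now apply \eqref{gid}.\done

\medskip
This completes the proof of the theorem. The two remaining proofs concern the counterexamples and the incomplete block.

\medskip\noindent\textit{Proof of Proposition~\ref{fail}.} The eigenvalues of the symmetric circulant matrix $\K_0$ are the real numbers $\mu_j=\sum_{s=0}^{p-1}\kappa_0(s)e^{-2\pi\ii js/p}$. Splitting the sum that defines the $2\pi$-periodic function $f_0$ at lag zero gives
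\[
2\pi f_0(2\pi j/p)=2\mu_j-\kappa_0(0).
\]
The principal submatrix of $\K_0$ on the indices $1$ and $1+t$ has smallest eigenvalue $\kappa_0(0)-|\kappa_0(t)|<\kappa_0(0)/2$. Hence $\mu_j<\kappa_0(0)/2$ for some $j$, and $f_0(2\pi j/p)<0$.\done

\medskip\noindent\textit{Proof of Proposition~\ref{partialprop}.} The vectors $u$ and $v$ are bounded in $L^2$. Thus \eqref{extra} tends to zero in probability along convergent parameter sequences, which gives part (1). Part (2) is unchanged.

For parts (3) and (4), note that $1/\lmin(\K_{11})\le1/\lmin(\K)\le\tr\K^{-1}$. By \eqref{traces}, the error of the new update of $\omega$ satisfies, for every $\K\in\PD$,
\[
\frac{|\tr(\K^{-1}B)+u^\top\K_{11}^{-1}(v-\omega_0u)/N|}{\tr(\K^{-1}A)+u^\top\K_{11}^{-1}u/N}
\le\varepsilon_n^*\triangleq\frac{\|B\|+\|u\|\|v-\omega_0u\|/N}{\lmin(A)},
\]
and $\varepsilon_n^*\toP0$. Uniformly in $|\omega-\omega_0|\le\varepsilon_n^*$, we have $S(\omega)\toP\K_0$ by \eqref{Sid}. Hence $H$ and $e$ are uniformly bounded in probability there, and $S^*(\omega)\toP\K_0$ uniformly by \eqref{Sstar}. The induction leading to \eqref{trap} now applies with $\varepsilon_n^*$ and $S^*$ in place of $\varepsilon_n$ and $S$.

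For termination, the objective is again quadratic in $\omega$ and is minimized by the new update of $\omega$. It remains to check that $S^*(\omega)$ minimizes it in $\K$ when $S(\omega)\in\PD$. Put $G=\K_{21}\K_{11}^{-1}-S_{21}S_{11}^{-1}$, and let $D$ and $D_S$ be the Schur complements of the $(1,1)$ blocks in $\K$ and $S$. By block inversion, the objective equals
\[
\frac kN\Big(\log|\K_{11}|+\tr(\K_{11}^{-1}S^*_{11})\Big)+\log|D|+\tr\big(D^{-1}(D_S+GS_{11}G^\top)\big).
\]
By \eqref{logdet}, this is smallest at $\K_{11}=S_{11}^*$, $G=0$ and $D=D_S$, that is, at $\K=S^*(\omega)$. Termination and Stage II now follow as before.\done

\end{document}
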